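# NESTED SUMS AND INFIMAL CONVOLUTIONS BY INSERTION INTO A STAIRCASE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider an expression built by sums and infimal convolutions from convex piecewise–linear functions of one variable, each with bounded effective domain, having N breakpoints in all. Tseng and Luo showed that, with unit cost real arithmetic, its breakpoints and slopes can be found in $O(N\log N)$ time if the nesting is serial and in $O(N\log^2N)$ time in general. We give a short, self–contained proof of a deterministic $O(N\log N)$ bound for every nesting, which contains both results. Each operation is reduced to inserting steps into a planar staircase, and one three–step recursion does all the searching, inserting and rebalancing. We also prove the matching lower bound and recover the known $O(m\log m)$ bound for linear cost flow on an m–arc series–parallel network with finite arc bounds and a given decomposition.

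KEY WORDS: Infimal convolution, characteristic curve, 2–3 tree, series–parallel network.

## 1 Introduction

The resistance of a series–parallel circuit is found by adding resistances at each serial join and conductances at each parallel join. For monotone nonlinear elements, one adds characteristic curves instead, vertically in the first case and horizontally in the second [Min60], [Roc84]. When the curves are staircases, this amounts to evaluating nested sums and infimal convolutions of convex piecewise–linear functions. Minimum cost flow on a series–parallel network is one instance.

For functions with bounded effective domain and N breakpoints in all, Tseng and Luo [TL90, Propositions 5.1 and 6.1] proved that the complexity is $\Theta(N\log N)$ for serial nesting and $O(N\log^2N)$ for arbitrary nesting. They keep breakpoints and slopes in a red–black tree, as offsets which are accumulated along search paths and must stay valid under rotations. Booth and Tarjan [BoT93] used finger search trees to find a minimum cost maximum flow in an m–arc series–parallel network in $O(m\log m)$ time. Agarwal, Phillips and Sadri [APS10] maintain more general monotone curves in a red–black tree with an affine map at each node.

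In this paper we prove an $O(N\log N)$ bound for arbitrary nesting under the assumptions of [TL90]. In view of [BoT93], we do not regard the bound itself as new. Our contribution is the simplicity of the proof. It uses no offsets or deferred updates, no rotations, no finger searches and no routines for splitting or joining trees. It quotes no theorem on data structures.

The proof rests on two observations. First, if we store the *steps* of a curve and give finite length to its two infinite rays, then a sum inserts vertical steps and an infimal convolution inserts horizontal ones. Apart from the starting point, nothing else changes, even when the domain shrinks. Second, a sorted batch of steps can be inserted in one left–to–right pass through a tree, and regrouping the nodes in twos and threes on the way back keeps the tree balanced.

The ingredients are familiar. The calculus of curves is that of Minty and Rockafellar. Inserting the smaller operand into the larger, and leaving obsolete data in the tree, are taken from [TL90]. Storing a derivative by its increments is common (see, e.g., [KPR16]); it is known in programming contests as the "slope trick", where it is also combined with balanced trees. Large finite penalties, 2–3 trees [AHU83], subtree sums, bulk insertion and the copying of search paths are standard devices. The $O(k\log(n/k))$ cost of merging k items into n items in a balanced tree goes back to Brown and Tarjan [BrT79].

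## 2 Problem Description

By a *c. p. l. function* we mean a function $g:\Re\to(-\infty,+\infty]$ that is continuous, convex and piecewise–linear on a nonempty compact interval $\operatorname{dom}g$ and is $+\infty$ elsewhere. Its *breakpoints* $a_1<\dots<a_r$ are the endpoints of this interval and the points where the slope changes. Its *slope* on $[a_j,a_{j+1}]$ is $b_j$, so $b_1<\dots<b_{r-1}$. [The case $r=1$ is allowed.] These two lists determine g up to an additive constant. The *infimal convolution* of g and h is

$$(g\,\square\,h)(x)=\min_{x'+x''=x}\{g(x')+h(x'')\}.$$

We are given the sorted lists of c. p. l. functions $f_1,\dots,f_m$, with $N\ge2$ breakpoints in all, and an expression in $+$ and $\square$ in which each $f_i$ occurs once. The problem is to compute the sorted lists of its value f, or to report that $f\equiv+\infty$. Arithmetic operations and comparisons take unit time, and logarithms are to base 2. We use the same letter for a subexpression and its value. The *weight* of a subexpression is the total number of breakpoints of the $f_i$'s in it.

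Domains intersect under $+$ and add under $\square$, so the domains and weights of all subexpressions can be found in $O(N)$ time. If some domain is empty, then $f\equiv+\infty$ and we stop. We assume from now on that none is empty. Every subexpression is then c. p. l. [For $\square$, the epigraph is a sum of two convex polyhedra.]

For $y\in\Re$, let $X_g(y)$ be the interval of minimizers of $g(x)-yx$. It is $[a_j,a_{j+1}]$ if $y=b_j$ and $\{a_j\}$ if $b_{j-1}<y<b_j$, where $b_0=-\infty$ and $b_r=+\infty$. To minimize $(g\,\square\,h)(x)-yx$ is to minimize $g(x')-yx'$ and $h(x'')-yx''$ separately. Hence

$$X_{g\square h}(y)=X_g(y)+X_h(y).\tag{2.1}$$

In particular, each slope of $g\,\square\,h$ is a slope of g or of h. Also, each breakpoint of $g+h$ is a breakpoint of g or of h, and each slope of $g+h$ is a slope of g plus a slope of h. Let $\sigma_i$ be the largest absolute value of a slope of $f_i$ (zero if there is none), and put $S=1+\sigma_1+\dots+\sigma_m$. Induction gives:

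**Observation 2.1.** A subexpression of weight n has at most n breakpoints. Its slopes are bounded in absolute value by the sum of its own $\sigma_i$'s, and so lie in $(-S,S)$.

## 3 Data Structure

### 3.1 Staircases

A *staircase* is a path in the $(x,y)$–plane, given by a starting point and a finite nonempty sequence of *steps* of the form $(w,0)$ or $(0,d)$, with $w,d\ge0$. Its *section at abscissa* x is the interval of all y for which $(x,y)$ is on the path. Sections at an ordinate are defined symmetrically.

For a subexpression g with r breakpoints and domain $[l,u]$, let

$$C(g)=\{(x,y): -S\le y\le S,\ x\in X_g(y)\}.$$

This is the graph of the derivative $g'$, with its jumps filled in and its ends extended vertically to $(l,-S)$ and $(u,S)$. It is a staircase of $2r-1$ steps.

We say that a staircase $\Gamma$ *represents* g if it contains $C(g)$. By monotonicity, the part of $\Gamma$ before $C(g)$ has $x\le l$ and $y\le-S$, and the part after it has $x\ge u$ and $y\ge S$. Therefore

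$$\Gamma\text{ and }C(g)\text{ have the same sections at all }x\in(l,u)\text{ and at all }y\in(-S,S).\tag{3.1}$$

Since $[l,u]$ is known, one scan of $\Gamma$ yields the breakpoints and slopes of g: keep the steps of positive width at ordinates in $(-S,S)$, and merge those at equal ordinates.

### 3.2 Trees of Steps

A *2–3 tree* is an ordered rooted tree whose leaves all have the same depth and whose other nodes have two or three children. A *tree for* g consists of the starting point of a staircase representing g and a 2–3 tree whose leaves hold the steps of that staircase, in order. Each internal node holds the sum of the vectors held by its children. We write $w(v)$ for the first coordinate of the vector at node v.

We need only one way of building trees. To *group* a list of two or more trees of equal height, divide it into consecutive pairs, ending with a triple if its length is odd, and give each block a new parent. This takes $O(1)$ time per parent.

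## 4 Computing One Sum or One Infimal Convolution

**Proposition 4.1** *Let $g\oplus h$, with $\oplus\in\{+,\square\}$, be a subexpression of weight n in which h has weight $k\le n/2$. From trees for g and h with at most $2(n-k)$ and $2k$ leaves, respectively, we can compute in $O(k\log(n/k))$ time a tree for $g\oplus h$ with at most $2n$ leaves. The given trees are not altered.*

The proof occupies the next two subsections.

### 4.1 Both Operations Are Shears

Let $\Gamma$ be a staircase whose abscissas range over $[p,q]$, and let $\varphi:\Re\to\Re$ be a nondecreasing step function with finitely many jumps. The *vertical shear* of $\Gamma$ by $\varphi$ is formed as follows. Add $\varphi(p-)$ to the starting ordinate. Then, for each jump of $\varphi$, of size d at a point $a\in[p,q]$, insert the step $(0,d)$ at the first point of $\Gamma$ with abscissa a, cutting a step in two if necessary.

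The lower end of the section at x is the starting ordinate plus the lengths of all vertical steps to the left of x. The upper end also counts those at x. So the shear changes the section at each $x\in[p,q]$ by the rule

$$[y_1,y_2]\ \longmapsto\ [y_1,y_2]+[\varphi(x-),\varphi(x+)].\tag{4.1}$$

The *horizontal shear* is defined by exchanging the coordinates, and it obeys the same rule for sections at an ordinate.

Now let $\Gamma$ represent g, and let h have r breakpoints. By Observation 2.1, $r\le k$.

**Case 1** $g\,\square\,h$. Let $\varphi(y)=\min X_h(y)$. This function has $r-1$ jumps, and $[\varphi(y-),\varphi(y+)]=X_h(y)$. Shear $\Gamma$ horizontally by $\varphi$. For $|y|\le S$, the new section at ordinate y contains $X_g(y)+X_h(y)$. By (2.1), the new staircase represents $g\,\square\,h$.

**Case 2** $g+h$. Let $[l,u]=\operatorname{dom}(g+h)$ and define, away from its jumps,

$$\varphi(x)=\begin{cases}-2S&\text{if }x<l;\\ h'(x)&\text{if }l<x<u;\\ 2S&\text{if }x>u.\end{cases}$$

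By Observation 2.1, $\varphi$ is nondecreasing. It has at most r jumps, since $(l,u)$ contains neither endpoint of $\operatorname{dom}h$. Shear $\Gamma$ vertically by $\varphi$.

For $l<x<u$, the old section at x is $[g'(x-),g'(x+)]$ by (3.1), so the new one is $[(g+h)'(x-),(g+h)'(x+)]$. Since $l,u\in\operatorname{dom}g$, the old sections at l and at u both meet $[-S,S]$. By (4.1), the new staircase therefore has a point $(l,y_1)$ with $y_1\le-S$ and a point $(u,y_2)$ with $y_2\ge S$. Between these points it climbs the line $x=l$, follows the filled–in graph of $(g+h)'$, and climbs the line $x=u$. [If $l=u$, it only climbs.] Thus it represents $g+h$.

In both cases $\varphi$ has at most k jumps, and a scan of the tree for h gives them in sorted order in $O(k)$ time. It remains to compute a shear. By symmetry we treat only the vertical one.

### 4.2 Computing a Shear in $O(k\log(n/k))$ Time

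Let Q be the queue of the jumps $(a,d)$ of $\varphi$ with $a\in[p,q]$, in increasing order of a. The following procedure receives a node v of the tree for g and the abscissa x at which the steps below v begin. It returns a linked list of trees.

**Insert$(v,x)$.**

1. If Q is empty, or its first pair has $a>x+w(v)$, return the list consisting of the subtree at v.
2. Otherwise, if v is a leaf, remove from Q all pairs with $a\le x+w(v)$. Insert their steps $(0,d)$ into the step at v, at their abscissas a, and return the resulting steps as a list of new leaves.
3. Otherwise, for each child $v'$ of v from left to right, call Insert$(v',x)$ and then add $w(v')$ to x. Concatenate the lists obtained, group the result, and return the list of new trees.

We call Insert(root, p), and we group the returned list repeatedly until it has one member. The new starting point is the old one plus $(0,\varphi(p-))$. No existing node is altered.

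**Correctness**

Vertical steps do not change abscissas, so the values of x remain valid throughout. By induction over the calls, every pair in Q has $a\ge x$ when Insert$(v,x)$ begins, and has a greater than the last abscissa below v when it ends. Hence each pair is removed at the first leaf that reaches abscissa a, as the definition of the shear requires.

By induction on the height of v, the call returns a nonempty list of 2–3 trees of the same height as v, whose leaves are the steps below v with these insertions made. In particular, Step 3 always has at least two trees to group. So the output is a 2–3 tree holding the sheared staircase. Each pair increases the number of leaves by at most two, which gives at most $2(n-k)+2k=2n$ leaves.

**Time Complexity**

Call a node *active* if its call gets past Step 1. The call at an active node removes at least one pair from Q, so at most k nodes of any one height are active. Also, there are at most $2n/2^j$ nodes of height j. The number A of active nodes therefore satisfies

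$$A\le\sum_{j\ge0}\min\{k,\,2n/2^j\}\le k\lceil\log(2n/k)\rceil+2k.$$

There are at most $3A+1$ calls, and Step 2 creates at most $3k$ leaves in all. The new parents form a tree, with at least two children per parent, from which hang the new leaves and the subtrees returned in Step 1. So there are fewer than $3k+3A+1$ new parents. The total time is $O(A+k)$, which is $O(k\log(n/k))$ because $n/k\ge2$. This proves Proposition 4.1. **Q.E.D.**

## 5 An $O(N\log N)$ Algorithm for Arbitrary Nesting

After the $O(N)$ time preprocessing of Section 2, we apply the following algorithm to f.

**Algorithm 1.**

**Input:** A subexpression of weight n.

**Output:** A tree for it with at most $2n$ leaves.

**Step 0.** If the subexpression is some $f_i$, list the $2n-1$ steps of $C(f_i)$, group repeatedly until one tree is left, and return it with the starting point of $C(f_i)$.

**Step 1.** Otherwise write it as $g\oplus h$, where h has weight $k\le n/2$. [Both operations are commutative.] Compute trees for g and h recursively, and combine them by Proposition 4.1.

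**Proposition 5.1** *Let f be any nesting of sums and infimal convolutions of convex piecewise–linear functions $f_1,\dots,f_m$ with bounded effective domain and $N\ge2$ breakpoints in all. In $O(N\log N)$ time we can either determine that $f\equiv+\infty$ or compute the breakpoints and slopes of f in sorted order.*

**Proof:** The case $f\equiv+\infty$ was settled in Section 2. Otherwise Algorithm 1 is correct by Proposition 4.1. Choose c so that Step 0 takes at most $cn$ time and Step 1, without its recursive calls, takes at most $ck\log(n/k)$ time. We claim that a subexpression of weight n takes at most $cn\log(2n)$ time. This is clear for Step 0. For Step 1, induction bounds the time by

$$c(n-k)\log(2n)+ck\log(2k)+ck\log(n/k)=cn\log(2n).$$

Finally, the scan of Subsection 3.1 reads f from its tree in $O(N)$ time. **Q.E.D.**

This gives the upper bounds of both Propositions 5.1 and 6.1 of [TL90]. The next two subsections treat optimality and the application to flows.

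### 5.1 An $\Omega(N\log N)$ Lower Bound

As in [TL90], we reduce from sorting. Given distinct $z_1,\dots,z_n\in(0,1)$, add up, one at a time, the functions $\max\{0,x-z_i\}$ restricted to $[0,1]$. [To make $+$ and $\square$ alternate, convolve between additions with the function that is 0 at the origin and $+\infty$ elsewhere.] This is a serial nesting with $N\le4n$, and the interior breakpoints of its value are the $z_i$'s in sorted order.

Consider a deterministic algorithm which, like ours, applies only additions, subtractions and comparisons to its data, and which makes at most t comparisons on these inputs. The outcomes divide the inputs into at most $3^t$ polyhedral cells, on each of which the outputs are fixed affine functions of z. The inputs with a given ordering form an open set, so they meet some cell in a set with nonempty interior. The affine functions giving the interior breakpoints on that cell must then be the coordinates of z in that order. Different orderings thus need different cells, so $3^t\ge n!$ and $t=\Omega(N\log N)$. Proposition 5.1 is therefore optimal in this model, even for serial nesting.

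### 5.2 Application to Network Flow on Series–Parallel Networks

Algorithm 1 never alters a tree, so the trees of all subexpressions are still available when it ends. Given $x\in\operatorname{dom}f$, we use them to pass arguments down the expression.

A sum passes its argument x to both operands. A convolution $g\,\square\,h$ must split x optimally as $x'+x''$. If x is the left endpoint of its domain, we take the left endpoints of $\operatorname{dom}g$ and $\operatorname{dom}h$. Otherwise, let $(x,y)$ be the first point with abscissa x on the staircase for $g\,\square\,h$. Then y is the left slope of $g\,\square\,h$ at x, so $|y|<S$ and $x\in X_{g\square h}(y)$. By (3.1), the sections at ordinate y of the staircases for g and h are $X_g(y)=[\alpha,\beta]$ and $X_h(y)=[\gamma,\delta]$. Put

$$x'=\max\{\alpha,\,x-\delta\},\qquad x''=x-x'.$$

By (2.1), $\alpha+\gamma\le x\le\beta+\delta$. Hence $x'\in X_g(y)$ and $x''\in X_h(y)$, and the split is optimal.

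The first or last point of a staircase with a given coordinate is found by one descent of its tree, guided by the stored sums. So each split takes $O(\log N)$ time, and in $O(m\log N)$ time we obtain arguments $x_i$ with $f(x)=\sum_if_i(x_i)$. [Given one value of each $f_i$, this also determines the additive constant of f.]

Now take a two–terminal series–parallel network, and let $f_i$ be the cost of the flow on arc i. We measure this flow from the first terminal of the arc to its second in the decomposition, reflecting $f_i$ if the arc points the other way. The least cost of sending x units between the terminals is then an expression in the $f_i$'s, with $+$ at each serial join and $\square$ at each parallel join. The $x_i$'s found above form an optimal flow, and $x=0$ gives the circulation problem of [TL90]. We have proved:

**Proposition 5.2** *Suppose that a series–parallel network is given with its decomposition, and that its arc costs are convex piecewise–linear with bounded effective domain and $N\ge2$ breakpoints in all. In $O(N\log N)$ time we can find a minimum cost flow of any prescribed value between the terminals, or determine that there is none. For m arcs with linear costs and finite bounds, the time is $O(m\log m)$.*

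The last bound matches the running time of [BoT93]. Our method uses $O(m\log m)$ space, and we do not recover the finer space bounds of that paper.
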